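# Keeping Both Sides' Secrets: The Sample Size of Fairness Audits under Two-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a platform-supported audit, an auditor knows users' demographic attributes, a platform knows their relevance scores, and the question is whether the two are independent. Imana, Korolova and Heidemann showed that, for one fairness metric, protecting the scores with differential privacy costs a constant factor in sample size. Their audit, however, tells the platform every participant's attribute.

We determine the cost of protecting both sides when privacy is statistical, no third party helps, and the audit must distinguish independence from a total variation gap of $\alpha$. Let $k\le \ell$ be the sizes of the two alphabets, let $\epsilon\le1$, and let $\alpha$ be below an absolute constant. First, we give a two-message audit that uses
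$$O\Big(\frac{k\sqrt \ell}{\alpha^2\epsilon^2}+\frac{(k\ell)^{2/3}}{(\alpha\epsilon)^{4/3}}\Big)$$
participants. Second, we prove that no protocol, with any number of rounds, improves on this by more than a factor $O(\log^2\ell)$, or by more than a constant when $\ell\le(k/\alpha^2)^{1.9}$. For $k=\ell$ the answer is $\Theta(k^{3/2}/(\alpha^2\epsilon^2))$, against $\Theta(k/\alpha^2)$ without privacy. Our main tool is a bound on what an interactive private protocol can learn about pairs of users.

## 1 Introduction

Relevance estimators decide which people see a job ad or a political post. Checking them for discrimination requires two facts about each person: the score they received and the group they belong to. The platform holds the first. The second is often entrusted only to an auditor. Can the two organizations test for bias while each protects its own data? How many participants do they need? Does a longer conversation help?

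Imana, Korolova and Heidemann [1] proposed an audit in which the auditor uploads each demographic group and the platform returns a differentially private (DP) histogram of that group's scores. Privacy raises their sample size bound by a factor of at most 6.34. They also count it as an advantage that the platform need not collect sensitive attributes. But an upload sorted by group discloses those attributes. We study the audit with a formal guarantee in both directions.

Our first contribution is *an audit that protects both parties using two messages* (§3). The auditor uploads two randomized audiences, and the platform compares their scores privately.

Our second and main contribution is to show that *this audit is nearly optimal among all interactive protocols* (§4). We consider statistical DP with $\epsilon\le1$, and tests of independence against a sufficiently small total variation gap $\alpha$. Our bounds match up to $O(\log^2\ell)$ in general, and up to constants for alphabets of comparable size. With $k$ groups and $k$ scores, they compare with known results as follows.

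| What is protected | Participants |
|---|---|
| Nothing [7] | $\Theta(k/\alpha^2)$ |
| Scores only [7, 9] | $O(k/(\alpha^2\epsilon))$ |
| **Scores and attributes, each from the other party** | $\Theta(k^{3/2}/(\alpha^2\epsilon^2))$ |
| Each user from everyone (non-interactive local DP) [8] | $\Theta(k^2/(\alpha^2\epsilon^2))$ |

For fixed $\epsilon$, one-sided privacy thus costs a constant factor, while two-sided privacy costs $\Theta(\sqrt k)$.

Our third contribution is *a method for proving such lower bounds* (§4.3). When the pattern of bias is unknown, the evidence for it lies in pairs of similar users who are treated alike. We bound how much of that evidence a private transcript can carry.

## 2 The Need for Privacy on Both Sides

### 2.1 Uploading an Audience Discloses Its Attributes

A volunteer may tell a researcher their religion or disability status and still not want an advertising platform to learn it. Noise in the platform's reply does nothing for this volunteer, because the disclosure happens in the request. The appropriate guarantee is two-party DP [2]: the entire conversation must be private with respect to each entry held by either party.

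### 2.2 Existing Bounds Leave the Cost Open

The lower bounds we know of for this model concern estimation of inner products, correlations and regression coefficients [2, 3, 4, 5]. An auditor faces a different problem, since bias can take any of exponentially many forms and need only be detected. Lower bounds for local DP do not apply either. Each party can compute on all of its records jointly, and our audit beats the local bound by doing so.

## 3 Auditing with Two-Sided Privacy

### 3.1 Steps of the Audit

Let $A$ be the set of groups and $Y$ the set of scores. We assume $k=|A|\le|Y|=\ell$; otherwise the parties exchange roles. The audit runs 16 trials in parallel on disjoint sets of $16m$ participants, with $m$ set in Appendix A. Each trial has four steps.

1. **Auditor forms two random audiences.** It draws a uniformly random map $s:A\to\{\pm1\}$. Participant $i$, of group $a_i$, joins audience $b_i=s(a_i)$ with probability $e^\epsilon/(1+e^\epsilon)$, and joins the other audience otherwise. The auditor uploads both audiences.

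2. **Platform calculates scores.** It takes two batches of $m$ users from each audience. This gives score histograms $X,X'$ for one audience and $V,V'$ for the other. If an audience is too small, the trial passes.

3. **Platform compares the audiences.** It computes the statistic of [10],
$$T=\sum_y\big(|X_y-V_y|+|X'_y-V'_y|-|X_y-X'_y|-|V_y-V'_y|\big).$$

4. **Platform returns a private answer.** The trial fails if $T+\mathrm{Lap}(4/\epsilon)>100\sqrt m$.

The verdict is "unfair" if any trial fails.

### 3.2 Trust Model and Limitations

**Parties.** Accuracy requires honest parties, as in [1]. Each party's privacy in our audit holds even if the other deviates. Our lower bound holds even if both are honest.

**Cryptography.** Privacy is statistical, and there is no third party or dealer of correlated randomness. With computational privacy, secure computation can emulate a trusted curator [3], and our lower bound does not apply.

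## 4 Sample Size Required for Auditing with Two-Sided Privacy

### 4.1 Setup and Assumptions

The records $(a_i,y_i)$ of $n$ qualified participants are drawn i.i.d. from an unknown distribution $P$ on $A\times Y$. The auditor holds the $a_i$ and the platform holds the $y_i$. Equality of opportunity, as defined in [1], says that $a$ and $y$ are independent. We measure its failure by
$$\mathrm{gap}(P)=d_{TV}(P,P_A\otimes P_Y)=\sum_aP(a)\max_{S\subseteq Y}|P(S\mid a)-P(S)|.$$

This differs from the metric of [1], which takes the largest difference at a single score. That metric can miss severe bias when scores are fine-grained. Two groups spread evenly over disjoint sets of 50 scores differ by only 0.02 at each score.

**Definition 4.1.** In a *protocol*, the parties use their own random coins and exchange any number of messages, halting with probability one. It is *$(\epsilon,\delta)$-private* if its transcript $\Pi$ satisfies $\Pr[\Pi\in E]\le e^\epsilon\Pr'[\Pi\in E]+\delta$ for every event $E$ and every two inputs that differ in one $a_i$ or in one $y_i$.

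**Definition 4.2.** An *$\alpha$-audit* is a protocol whose verdict is a function of $\Pi$. The verdict must be "unfair" with probability at most $1/3$ when $\mathrm{gap}(P)=0$, and at least $2/3$ when $\mathrm{gap}(P)\ge\alpha$.

We write $\lesssim$ for inequality up to an absolute constant, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $0<\epsilon\le1$.

### 4.2 Result: Minimum Sample Size

**Theorem 1.** *There is an absolute constant $\alpha_0>0$ with the following property. Let $2\le k\le\ell$ and $0<\alpha\le\alpha_0$, and put*
$$n^*=\frac{k\sqrt \ell}{\alpha^2\epsilon^2}+\frac{(k\ell)^{2/3}}{(\alpha\epsilon)^{4/3}}.$$

1. *The protocol of §3.1 is an $(\epsilon,0)$-private $\alpha$-audit with $O(n^*)$ participants.*
2. *Every $(\epsilon,\delta)$-private $\alpha$-audit with $n$ participants and $\delta\le\epsilon/(n\ell)^6$ has $n\gtrsim n^*/\ln^2\ell$.*
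3. *If also $\ell\le(k/\alpha^2)^{1.9}$, every such audit has $n\gtrsim n^*$.*

We prove part 1 in Appendix A. For parts 2 and 3, we first bound a quadratic statistic under uniform data (§4.3). We then show that this bound controls the acceptance probability of every audit (§4.4).

### 4.3 Private Transcripts Reveal Little About Pairs

Identify a symbol $(g,\sigma)\in[d]\times\{\pm1\}$ with the vector $\sqrt d\,\sigma e_g\in\mathbb R^d$. We call it a *symbol of dimension $d$*. A uniform symbol has mean zero and identity covariance.

**Lemma 4.1.** *Let one party hold symbols $u_1,\dots,u_N$ of dimension $K$, and the other hold symbols $v_1,\dots,v_N$ of dimension $L\ge K$, all uniform and independent. Let $\Pi$ be $(\epsilon,\delta)$-private with $\delta\le\epsilon/(NL)^6$. Put $\phi_i=u_i\otimes v_i$ and $S_I=\sum_{i\in I}\phi_i$. For every partition $[N]=I\cup J$, every matrix $\Lambda$ with $\|\Lambda\|\le1$, and every $f$ with values in $[0,1]$,*
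$$\big|E[f(\Pi)\,S_I^\top\Lambda S_J]\big|\lesssim\sqrt L\,\min\big\{(N\epsilon^2+K)\ln^2(2L),\;N\epsilon^2+L^{1.01}\big\}.$$

The proof needs two facts about sequences that are hard to predict. Call a sequence of symbols $x_1,x_2,\dots$ of dimension $d$ and length at most $N$ a *source* if, given its past, each symbol takes each value with probability between $e^{-2\epsilon}/(2d)$ and $e^{2\epsilon}/(2d)$. With $\mu_i=E[x_i\mid x_{<i}]$, this gives
$$\|\mu_i\|\le\sinh2\epsilon,\qquad e^{-2}\mathrm{Id}\preceq\mathrm{Cov}(x_i\mid x_{<i})\preceq E[x_ix_i^\top\mid x_{<i}]\preceq e^2\mathrm{Id}.\tag{1}$$

Fix $C\ge\max(N\epsilon^2,1)$. Call a symmetric block matrix $G$ *tame* if its diagonal blocks are positive semidefinite and
$$\|G\|\lesssim1,\qquad\|G\|_F^2\lesssim C,\qquad\operatorname{tr}G\lesssim C.$$

**Lemma 4.2.** *Let $x$ be a source, stacked into one vector. Let $\Omega$ be $E[xx^\top]$ with its diagonal blocks set to zero. Then $\Omega=H-G$, where $G$ is tame, $H\succeq(Ex)(Ex)^\top$ and $\operatorname{tr}H\lesssim C$.*

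**Lemma 4.3.** *Let $u$ be a source of dimension $d$. For a fixed matrix $\Gamma$ with $d'\times d'$ blocks, put $\Phi(\Gamma)=\sum_{i,j}u_iu_j^\top\otimes\Gamma_{ij}$. Let $G$ be tame, let $H\succeq0$ have trace $\lesssim C$, and let $p\ge\max(2,\ln C,\ln d)$. Then:*

- *(a) $(E\|\Phi(G)\|^p)^{1/p}\lesssim C+p^4d$.*
- *(b) $E\|\Phi(G)\|_F^2\lesssim C^2\min(C,d')+C^2d+Cd^2$.*
- *(c) $|E\operatorname{tr}\Phi(G)|\lesssim C(d+d')$.*
- *(d) $\|\operatorname{tr}\Phi(H)\|_{L^2}\lesssim C(C+d)$.*

We prove these in Appendices B and C.

*Proof of Lemma 4.1.* The idea is to reveal the first party's symbols on $I$ and the second party's on $J$. The two sums then become conditionally independent. We dominate the square of each conditional mean by an off-diagonal second moment plus a small correction. The product of the two off-diagonal parts averages to zero.

**Step 1: Reduce to sources.** The probability of a transcript is a function of $u$ times a function of $v$. Hence $u$ and $v$ are independent given $\Pi$. Order $u$ with $I$ before $J$, and order $v$ with $J$ before $I$.

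Call a history $(\Pi,u_{<i})$ *bad* if it makes some value $b$ of $u_i$ more than $e^{2\epsilon}$ times as likely as some other value $b'$. For fixed $b,b'$, let $q_z$ be the probability of this event given $u_i=z$. Privacy gives
$$e^{2\epsilon}q_{b'}\le q_b\le e^\epsilon q_{b'}+\delta.$$
So $q_{b'}\le\delta/\epsilon$, and $q_z\le4\delta/\epsilon$ for all $z$. The same holds for $v$. A bad history therefore occurs with probability $O(NL^2\delta/\epsilon)=O((NL)^{-4})$.

Keep the law of $\Pi$, but make the next symbol uniform after each bad or impossible history. Given $\Pi$, the sequences are now independent sources. The change alters the expectation of any function bounded by $(NL)^4$ by $O(1)$. This covers the quantity in the lemma. It also shows that, under the new law,
$$E\sum_{i\ne i'\in I}\phi_i^\top\phi_{i'}=O(1),\qquad E\sum_{i\ne i'\in I}\;\sum_{j\ne j'\in J}(\phi_i^\top\Lambda\phi_j)(\phi_{i'}^\top\Lambda\phi_{j'})=O(1),\tag{2}$$
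because both expectations vanish for uniform independent symbols. The first bound also holds with $J$ in place of $I$. We use the new law from now on.

**Step 2: Reveal opposite halves.** Fix $C\ge\max(N\epsilon^2,K)$ and let $\mathcal F=(\Pi,u_I,v_J)$. Define
$$m=E[S_I\mid\mathcal F],\qquad Q=E\Big[\sum_{i\ne i'\in I}\phi_i\phi_{i'}^\top\Bigm|\mathcal F\Big],$$
and define $m',Q'$ likewise from $J$. Given $\mathcal F$, the sequences $v_I$ and $u_J$ are independent. Thus $E[S_I^\top\Lambda S_J\mid\mathcal F]=m^\top\Lambda m'$. By (2), each of $E\operatorname{tr}Q$, $E\operatorname{tr}Q'$ and $E\operatorname{tr}(Q\Lambda Q'\Lambda^\top)$ is $O(1)$.

Apply Lemma 4.2 to the law of $v_I$ given $(\Pi,v_J)$. The resulting $H$ and $G$ do not depend on $u_I$, and $u_I$ is a source given $(\Pi,v_J)$. So Lemma 4.3 applies conditionally, with $(d,d')=(K,L)$, to $W=\Phi(H)$ and $B=\Phi(G)$. Since $\Phi$ is linear and preserves the semidefinite order,
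$$Q=W-B,\qquad W\succeq mm^\top.$$
Exchanging the parties gives $Q'=W'-B'$ and $W'\succeq m'm'^\top$, with $(d,d')=(L,K)$. Therefore
$$(m^\top\Lambda m')^2\le\operatorname{tr}(W\Lambda W'\Lambda^\top)\le\operatorname{tr}(Q\Lambda Q'\Lambda^\top)+\|B\|\operatorname{tr}W'+\|B'\|\operatorname{tr}W+\|B\|_F\|B'\|_F.\tag{3}$$
The second inequality follows by expanding $\operatorname{tr}((W-B)\Lambda(W'-B')\Lambda^\top)$.

**Step 3: Bound the four terms.** The first term of (3) has expectation $O(1)$.

For the last, Lemma 4.3(b) and $K\le\min(C,L)$ give
$$E\|B\|_F^2\lesssim C^2\min(C,L),\qquad E\|B'\|_F^2\lesssim CL\max(C,L).$$
By Cauchy–Schwarz, this term contributes $O(C^2L)$.

For the middle terms, $W=Q+B$ and part (c) give $E\operatorname{tr}W\lesssim CL$, and likewise $E\operatorname{tr}W'\lesssim CL$. Part (d) gives $\|\operatorname{tr}W\|_{L^2}\lesssim C^2$ and $\|\operatorname{tr}W'\|_{L^2}\lesssim C(C+L)$. In particular $E\operatorname{tr}W\lesssim C\min(C,L)$.

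Take $p=2+\ln(CL)$ and $q=p/(p-1)$. The inequality $\|X\|_{L^q}\le\|X\|_{L^1}^{1-2/p}\|X\|_{L^2}^{2/p}$, with $C^{2/p}\le e^2$, yields
$$\|\operatorname{tr}W\|_{L^q}\lesssim C\min(C,L),\qquad\|\operatorname{tr}W'\|_{L^q}\lesssim CL.$$
By Hölder's inequality and part (a),
$$E(m^\top\Lambda m')^2\lesssim C^2L+(C+p^4K)CL+(C+p^4L)C\min(C,L)\lesssim C^2L\big(1+p^4\min(1,L/C)\big).$$

The last factor is $O(\ln^4(2L))$ for every $C$, and is $O(1)$ when $C\ge L^{1.01}$. Taking $C=N\epsilon^2+K$, and then $C=N\epsilon^2+L^{1.01}$, proves the lemma. ∎

### 4.4 From Pairs to a Lower Bound for Every Audit

Fix an audit as in part 2 of Theorem 1. Put $K=\lfloor k/2\rfloor$ and $L=\lfloor\ell/2\rfloor$. We use only attributes $(g,\sigma)\in[K]\times\{\pm1\}$ and scores $(h,\tau)\in[L]\times\{\pm1\}$. A record $x=(g,\sigma,h,\tau)$ lies in *row* $h$ and *cell* $c=(g,h)$, and has sign $\chi(x)=\sigma\tau$.

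For a finite multiset $X$ of records, let $f(X)$ be the probability of the verdict "unfair" on $n$ records drawn from $X$ without replacement. Set $f(X)=0$ if $|X|<n$. The effect of inserting a pair into cell $c$ is
$$D_cf(X)=\frac1{16}\sum_{x,x'\in c}\chi(x)\chi(x')\,f(X+x+x').$$

**Lemma 4.4.** *Let $\mathcal H$ be a set of $L'$ rows. Let $X$ consist of arbitrary fixed records together with $\mathrm{Poi}(\lambda)$ independent uniform records in each row of $\mathcal H$. For fixed weights $|w_c|\le1$, put*
$$\Psi=\Big|(\lambda/K)^2\sum_{c\in[K]\times\mathcal H}w_c\,E\,D_cf(X)\Big|.$$
*If $L'\ge K$ or $\lambda\le1$, then*
$$\Psi\lesssim1+\lambda\epsilon^2\sqrt{L'}\,\ln^2(\ell)/K.\tag{4}$$
*If $L'=L$, then also*
$$\Psi\lesssim(\lambda\epsilon^2\sqrt L+L^{0.51})/K.\tag{5}$$

*Proof.* Assume $L'\ge1$. Encode the random records as symbols of dimensions $K$ and $L'$, and let $\Lambda=\mathrm{diag}(w_c)$. Each cell receives $\lambda/K$ random records on average. The Mecke formula for Poisson processes therefore gives
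$$\Psi=\frac1{KL'}\Big|E\Big[f(X)\sum_{i\ne j}\phi_i^\top\Lambda\phi_j\Big]\Big|.$$

Condition on the number of random records, whose mean is $\lambda L'$, and on the ordered list of records that the audit selects. Terms involving an unselected record have mean zero. The remaining sum is four times the average of $S_I^\top\Lambda S_J$ over uniform partitions of the selected random records. There are at most $n$ of these. The audit remains private when its other inputs are fixed, so Lemma 4.1 applies.

For $L'\ge K$, its two bounds give (4) and (5), using $\ln^2(2L')\lesssim\sqrt{L'}$. For $L'<K$, we exchange the parties and get $\Psi\lesssim(\lambda\epsilon^2+1)\ln^2(2K)/\sqrt K$. This is $O(1)$ when $\lambda\le1$. ∎

*Proof of Theorem 1, parts 2 and 3.* We turn on a random bias gradually and bound the rate at which the verdict changes.

**The hard distributions.** Independently, each row is a *decoy* with probability $\rho$ and a *signal row* otherwise. We use two settings: $\rho=0$, and $\rho=n/L$ when $n\le L/200$. A decoy has intensity $\lambda_h=1$. A signal row has intensity $\lambda_h=\lambda_0:=200n/L$.

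Draw independent $\xi_c$ uniformly from $[-1,1]$. For $0\le t\le1/2$, let $\theta_c=t\xi_c$ in signal rows and $\theta_c=0$ in decoys. Let $X$ be a Poisson process in which record $x$ has intensity
$$\lambda_h(1+\theta_c\chi(x))/(4K).$$
Put $F(t)=Ef(X)$, averaging over all these choices.

Given $|X|$, the records are i.i.d. from a distribution whose gap is $\frac1{2K}\sum_{g,h}q_h|\theta_{gh}|$, where $q_h=\lambda_h/\sum_{h'}\lambda_{h'}$. In particular, $F(0)\le1/3$.

Now take $t=400\alpha$, and consider three events in turn.

- With probability at least 0.99, the signal rows have total intensity at least $100n$ and carry at least half the mass. This is certain when $\rho=0$. Otherwise, Markov's inequality bounds the number of decoys by $100n\le L/2$.
- With probability at least 0.96, the average of $|\xi_c|$ over signal cells is at least $1/100$. This follows from Markov's inequality for the fraction of cells with $|\xi_c|<1/50$. The gap is then at least $\alpha$.
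- With probability at least 0.98, we have $|X|\ge n$, by Chebyshev's inequality.

Hence
$$F(400\alpha)-F(0)\ge1/4.\tag{6}$$

**The derivative.** With the row types fixed, $\partial_{\theta_c}^2Ef(X)=(\lambda_h/K)^2E\,D_cf(X)$. Integration by parts gives $E[\xi\psi(\xi)]=E[\frac{1-\xi^2}2\psi'(\xi)]$ for smooth $\psi$. With $w_c=(1-\xi_c^2)/2$, we obtain
$$F'(t)=t\,\mathcal E(t),\qquad\mathcal E(t)=(\lambda_0/K)^2\sum_{c=(g,h)}E\big[\mathbf 1\{h\text{ signal}\}\,w_c\,D_cf(X)\big].$$
By (6), $\alpha^2\sup_t|\mathcal E(t)|\gtrsim1$.

To apply Lemma 4.4, split $X$ into three independent Poisson processes $X^0,X^+,X^-$. Their intensities at $x$ are $\lambda_h/(4K)$ times
$$\tfrac14,\qquad\tfrac14(1+2\theta_c\chi(x)),\qquad\tfrac12(1+\theta_c\chi(x)),$$
respectively. The process $X^0$ is uniform within each row. In every application below, we condition on the row types, on $\xi$, on $X^\pm$, and on the part of $X^0$ outside $\mathcal H$.

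**The first term.** Take $\rho=0$, $\mathcal H=[L]$ and $\lambda=\lambda_0/4$. By (4),
$$1\lesssim\alpha^2+\frac{\alpha^2n\epsilon^2\ln^2\ell}{K\sqrt L}.$$
For small enough $\alpha_0$, this gives
$$n\gtrsim\frac{k\sqrt\ell}{\alpha^2\epsilon^2\ln^2\ell}.\tag{7}$$

If $\ell\le(k/\alpha^2)^{1.9}$, use (5) instead. The extra term satisfies $\alpha^2L^{0.51}/K\lesssim(\alpha^2/k)^{0.03}$, which is small, so (7) holds without the logarithm. In this range the first term of $n^*$ is the larger one. This proves part 3.

**The second term.** If $n>L/200$, then $n\gtrsim n^{2/3}\ell^{1/3}$, and (7) already gives part 2. Assume $n\le L/200$ and take $\rho=n/L$, so that $\lambda_0\le1$. Write $\mathcal E=\mathcal E_{\rm occ}+\mathcal E_{\rm emp}$, according to whether row $h$ is occupied or empty in $X$.

Let $j_h$ count the records of $X^-$ in row $h$. Given the row types, $\xi$ and $X$, each record belongs to $X^-$ independently with probability $1/2$. So the conditional mean of $(-1)^{j_h}$ is exactly the indicator that row $h$ is empty.

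In $\mathcal E_{\rm occ}$ we may therefore replace the indicator of occupancy by $2\cdot\mathbf 1\{j_h\text{ odd}\}$. Let $\mathcal H$ be the set of signal rows with $j_h$ odd. Then $E|\mathcal H|\le100n$, so (4) and Jensen's inequality give
$$|\mathcal E_{\rm occ}|\lesssim1+\lambda_0\epsilon^2\sqrt n\,\ln^2(\ell)/K.$$

For $\mathcal E_{\rm emp}$, we use the fact that an empty signal row looks exactly like an empty decoy. Let $\gamma_c$ be the expectation of $D_cf$ on $X$ with row $h$ deleted. Rows are independent and $Ew_c=1/3$, so
$$\mathcal E_{\rm emp}=\tfrac13(1-\rho)e^{-\lambda_0}(\lambda_0/K)^2\sum_c\gamma_c,$$
while
$$\rho e^{-1}\sum_c\gamma_c=\sum_cE\big[\mathbf 1\{h\text{ decoy}\}(-1)^{j_h}D_cf(X)\big].$$
Apply (4) to the last sum, with $\mathcal H$ the set of decoys, $\lambda=1/4$ and weights $(-1)^{j_h}$. Since $E|\mathcal H|=n$,
$$|\mathcal E_{\rm emp}|\lesssim\frac{\lambda_0^2}{\rho}\big(1+\epsilon^2\sqrt n\,\ln^2(\ell)/K\big).$$

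Both $\lambda_0$ and $\lambda_0^2/\rho$ are $O(n/L)$. Consequently
$$1\lesssim\alpha^2+\frac{\alpha^2\epsilon^2n^{3/2}\ln^2\ell}{KL}.$$
For small enough $\alpha_0$, we get $n\gtrsim(k\ell)^{2/3}/((\alpha\epsilon)^{4/3}\ln^{4/3}\ell)$. Together with (7), this proves part 2. ∎

## 5 Related Work

**Auditing and privacy.** Our setting comes from [1]. Juarez and Korolova [19] and Friedberg and Rogers [20] measure disparities while randomizing group membership. PrivFair [21] uses secure computation. Vepakomma et al. [6] give a private two-party independence test based on distance correlation. We know of no earlier matching bounds for testing independence over large alphabets under two-party DP.

**Two-party differential privacy.** McGregor et al. [2] observed that, given a private transcript, independent inputs become independent Santha–Vazirani sources. Step 1 of Lemma 4.1 rests on this observation. They used it to bound the accuracy of inner products, and Haitner et al. [3] strengthened that bound. Chakraborty, Auddy and Cai obtain minimax rates for estimating correlations [4] and regression coefficients [5] across a privacy barrier. Two-party inference under communication constraints is studied in [17, 18].

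**Distribution testing.** The non-private sample complexity is due to Diakonikolas and Kane [7]. Our audit combines known parts: random compression to one bit, as used for local testing [8], and the closeness statistic of [10, 11]. For private closeness testing, see [12]. The paired perturbations in §4.4 follow Paninski [22], and masking light rows with heavy ones is a standard device [7].

**Second-order bounds for protocols.** Reducing a distinguishing problem to second derivatives through random restrictions follows Raz and Tal [13] and Chattopadhyay et al. [14]. Girish et al. [15] bound second-level Fourier coefficients of communication protocols by a different argument. Revealing opposite parts of the two inputs is familiar from information complexity [16] and also appears in [3]. Our new steps are the use of the decomposition in Lemma 4.2 within inequality (3), and the parity weights that isolate empty rows.

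## 6 Implications and Future Work

At fixed $\epsilon$, an audit of a bounded number of groups can protect attributes as well as scores at a constant-factor cost, however fine the scores are. This follows by comparing Theorem 1 with the non-private rate $\sqrt{k\ell}/\alpha^2+k^{1/3}\ell^{2/3}/\alpha^{4/3}$ of [7].

Audits of many intersectional groups are different. When $k=\ell$, the overhead is $\Theta(\sqrt k/\epsilon^2)$, and a more interactive interface cannot remove it. Avoiding it requires a change of model, such as cryptography or a third party, or a narrower audit question.

We leave a factor $O(\log^2\ell)$ open when $\ell>(k/\alpha^2)^{1.9}$. We have not optimized $\alpha_0$ or the other constants, so the theorem gives growth rates rather than recruitment targets. Audits that must tolerate a small nonzero gap also remain to be characterized.

## 7 Conclusion

An auditor and a platform can test whether scores are independent of attributes while each keeps its data differentially private from the other. For statistical privacy with $\epsilon\le1$ and small total variation gaps, we determined the required sample size up to a squared logarithm, and up to constants for comparable alphabets. One upload and one reply attain it.

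## A Number of Samples Sufficient for the Audit

Here we prove part 1 of Theorem 1.

*Privacy.* Each attribute affects only its own randomized response. For any uploaded audiences, changing one score changes one statistic $T$ by at most 4. Both messages are therefore $\epsilon$-DP.

*The audiences differ when the platform is unfair.* Let $\Delta_{ay}=P(a,y)-P(a)P(y)$, and put
$$R=\sum_y\Big|\sum_as(a)\Delta_{ay}\Big|,\qquad\nu=\sum_y\|\Delta_{\cdot y}\|.$$
If $\mathrm{gap}(P)\ge\alpha$, then $\nu\ge2\alpha/\sqrt k$. Khintchine's inequality gives $ER\ge\nu/\sqrt2$, and Minkowski's gives $ER^2\le\nu^2$. By Paley–Zygmund, $R\ge\alpha/\sqrt{2k}$ with probability at least $1/8$.

Given $s$, let $\pi_\pm>1/4$ be the probabilities of the two audiences, and let $p_\pm$ be their score distributions. Computing $\mathrm{Cov}(b_i,\mathbf 1\{y_i=y\})$ in two ways gives
$$2\pi_+\pi_-\big(p_+(y)-p_-(y)\big)=\tanh(\epsilon/2)\sum_as(a)\Delta_{ay}.$$
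So $p_+=p_-$ when the gap is zero. When the gap is at least $\alpha$, with probability at least $1/8$ we have
$$d_{TV}(p_+,p_-)\ge\beta:=\tanh(\epsilon/2)\,\alpha/\sqrt{2k}.$$

*The platform detects the difference.* We use the following result of [10] (see also [11]). If the four batches have independent $\mathrm{Poi}(m)$ sizes and $d_{TV}(p_+,p_-)\ge\beta$, then
$$ET\gtrsim\min\{m\beta,\;m^2\beta^2/\ell,\;m^{3/2}\beta^2/\sqrt\ell\}.$$
Fixing the batch sizes at $m$ changes $ET$ by at most $8\sqrt m$.

Take $m$ to be a large constant times $\sqrt\ell/\beta^2+\ell^{2/3}/\beta^{4/3}$, which is $O(n^*)$. Then $ET\ge200\sqrt m$ when the distance is at least $\beta$. When $p_+=p_-$, symmetry gives $ET=0$.

The Efron–Stein inequality gives $\mathrm{Var}\,T\le32m$. The Laplace noise has variance $32/\epsilon^2\le32m$. An audience is too small with probability at most $2/m$. By Chebyshev's inequality, a trial errs in either case with probability at most $0.0064+2/m\le0.01$.

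A fair platform is thus accused with probability at most $0.16$. An unfair one escapes with probability at most $(7/8)^{16}+0.16<1/3$. ∎

## B Decomposing the Second Moments of a Source

Here we prove Lemma 4.2. Let $\Sigma=\mathrm{Cov}(x)$, and let $D$ be block diagonal with blocks $D_i=E[x_ix_i^\top]$. Put $\widetilde\Sigma=D^{-1/2}\Sigma D^{-1/2}$.

The determinant of $\Sigma$ is the product of the determinants of its successive Schur complements. The $i$-th complement is the error covariance of the best affine predictor of $x_i$ from $x_{<i}$. It therefore dominates
$$E\,\mathrm{Cov}(x_i\mid x_{<i})=D_i-E[\mu_i\mu_i^\top].$$
By (1), the matrix $D_i^{-1/2}E[\mu_i\mu_i^\top]D_i^{-1/2}$ has eigenvalues in $[0,1-e^{-4}]$ and trace $O(\epsilon^2)$. It follows that $-\ln\det\widetilde\Sigma\lesssim C$.

Also $\operatorname{tr}(\widetilde\Sigma-\mathrm{Id})\le0$. So the eigenvalues $\lambda$ of $\widetilde\Sigma$ satisfy $\sum(\lambda-1-\ln\lambda)\lesssim C$, and hence
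$$\sum_{\lambda\le2}(\lambda-1)^2+\sum_{\lambda>2}\lambda\lesssim C.\tag{8}$$

Using functions of the spectrum, define
$$G=D^{1/2}\big(\mathrm{Id}-\min(\widetilde\Sigma,2)\big)D^{1/2},\qquad H=(Ex)(Ex)^\top+D^{1/2}(\widetilde\Sigma-2)_+D^{1/2}.$$
Then $H-G=E[xx^\top]-D=\Omega$ and $\|G\|\le e^2$. By (8) and $\|Ex\|^2\lesssim C$, we have $\|G\|_F^2\lesssim C$ and $\operatorname{tr}H\lesssim C$. Finally, $\Omega_{ii}=0$ gives $G_{ii}=H_{ii}\succeq0$ and $\operatorname{tr}G=\operatorname{tr}H$. So $G$ is tame. ∎

## C Applying Matrix Martingale Inequalities

Here we prove Lemma 4.3. For a random matrix $X$, write $[X]_p=(E\operatorname{tr}(X^\top X)^{p/2})^{1/p}$. This dominates the $L^p$ norm of $\|X\|$. We use three known inequalities, valid for $p\ge2$.

- **Noncommutative Burkholder inequality** [23], with the constant from [24]. For matrix martingale differences $X_i$,
$$\Big[\sum X_i\Big]_p\lesssim p\Big(\Big[\big(\textstyle\sum E_{i-1}X_iX_i^\top\big)^{1/2}\Big]_p+\Big[\big(\sum E_{i-1}X_i^\top X_i\big)^{1/2}\Big]_p+\big(\sum[X_i]_p^p\big)^{1/p}\Big).$$
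- **Burkholder's inequality in Hilbert space.** A martingale whose increments have norms at most $r_i$ has $L^p$ norm at most $p(\sum r_i^2)^{1/2}$.
- **Triangular truncation** [25]. The strictly lower block triangular part $\Gamma_<$ of a matrix $\Gamma$ satisfies $[\Gamma_<]_p\lesssim p[\Gamma]_p$.

**Notation.** Write $u_i=\mu_i+z_i$. Then $\|z_i\|\le2\sqrt d$, and $\Sigma_i:=E_{i-1}z_iz_i^\top\preceq e^2\mathrm{Id}$. Let $M$ and $Z$ have block rows $\mu_i^\top\otimes\mathrm{Id}_{d'}$ and $z_i^\top\otimes\mathrm{Id}_{d'}$. By (1),
$$\Phi(\Gamma)=(M+Z)^\top\Gamma(M+Z),\qquad\|M\|^2\lesssim C,\qquad\|M\|_F^2\lesssim Cd'.\tag{9}$$

**Linear expressions.** Let $R=[R_1,R_2,\dots]$, where $R_i$ is determined by $u_{<i}$. Then $RZ$ is a martingale with differences $X_i=R_i(z_i^\top\otimes\mathrm{Id})$, and
$$X_iX_i^\top=\|z_i\|^2R_iR_i^\top,\qquad X_i^\top X_i=z_iz_i^\top\otimes R_i^\top R_i.$$
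Apply the first inequality, using $d^{1/p}\le e$ and $\sum_i\operatorname{tr}(R_iR_i^\top)^{p/2}\le\operatorname{tr}(RR^\top)^{p/2}$. This gives
$$[RZ]_p\lesssim p\big(\sqrt d\,[R]_p+(E\|R\|_F^p)^{1/p}\big).\tag{10}$$
Orthogonality of the differences gives
$$E\|RZ\|_F^2\le4d\,E\|R\|_F^2.\tag{11}$$
For fixed $R$ and any $r\ge2$, the second inequality gives
$$(E\|RZ\|_F^r)^{1/r}\le2r\sqrt d\,\|R\|_F.\tag{12}$$

**Quadratic expressions.** Let $\Gamma$ be tame, so that $[\Gamma]_p\lesssim C^{1/p}\lesssim1$. Put $R=(\Gamma_<Z)^\top$, whose $i$-th block is determined by $u_{<i}$. Then
$$Z^\top\Gamma Z=A_0+A_1+RZ+(RZ)^\top,$$
where
$$A_0=\sum_i\Sigma_i\otimes\Gamma_{ii},\qquad A_1=\sum_i(z_iz_i^\top-\Sigma_i)\otimes\Gamma_{ii}.$$

We have $0\preceq A_0\preceq e^2\,\mathrm{Id}\otimes\sum_i\Gamma_{ii}$. So $\|A_0\|\lesssim C$ and $\operatorname{tr}A_0\lesssim dC$.

The $i$-th difference of $A_1$ has conditional square at most $4e^2d\,\mathrm{Id}\otimes\Gamma_{ii}^2$, and Schatten $p$-norm at most $5d[\Gamma_{ii}]_p$. Since $\sum_i[\Gamma_{ii}]_p^p\le[\Gamma]_p^p$, the first inequality gives $[A_1]_p\lesssim p(\sqrt{dC}+d)$.

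Triangular truncation and (10) give $[R]_p\lesssim p(p\sqrt d+\sqrt C)$. By (12), $(E\|R\|_F^p)^{1/p}\lesssim p\sqrt{dC}$. A second use of (10) gives $[RZ]_p\lesssim p^3d+p^2\sqrt{dC}$. Altogether,
$$(E\|Z^\top\Gamma Z\|^p)^{1/p}\lesssim C+p^4d.\tag{13}$$

In Frobenius norm, $\|A_0\|_F^2\le\|A_0\|\operatorname{tr}A_0\lesssim dC^2$. Orthogonality gives $E\|A_1\|_F^2\lesssim d^2C$, and two uses of (11) give $E\|RZ\|_F^2\lesssim d^2C$. Since $A_1$ and $RZ$ have mean zero,
$$E\|Z^\top\Gamma Z\|_F^2\lesssim C^2d+Cd^2,\qquad0\le E\operatorname{tr}Z^\top\Gamma Z\lesssim dC.\tag{14}$$

**The four claims.** Expand
$$\Phi(G)=M^\top GM+M^\top GZ+Z^\top GM+Z^\top GZ.$$

For (a), equation (9) and $2\|M\|\|GZ\|\le\|M\|^2+\|GZ\|^2$ give
$$\|\Phi(G)\|\lesssim C+\|Z^\top G^2Z\|+\|Z^\top GZ\|.$$
Both $G$ and $G^2$ are tame, so (13) applies.

For (b), equation (9) gives
$$\|M^\top GM\|_F^2\le\min\big(\|M\|^4\|G\|_F^2,\;\|M\|^2\|G\|^2\|M\|_F^2\big)\lesssim C^2\min(C,d').$$
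By (11), $E\|M^\top GZ\|_F^2\lesssim C^2d$. The remaining term is bounded in (14).

For (c), the traces of the first three terms are $O(\|M\|_F^2+\|GZ\|_F^2)$, whose expectation is $O(C(d'+d))$. The remaining term is again bounded in (14).

For (d), we have
$$\operatorname{tr}\Phi(H)\le2\|M\|^2\operatorname{tr}H+2\|H^{1/2}Z\|_F^2.$$
The first term is $O(C^2)$. By (12) with $r=4$, the second has $L^2$ norm $O(dC)$. ∎
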